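# How to Better Use Expert Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with online prediction from the advice of $N$ experts when the loss $L^*$ of the best expert is not known in advance. Yaroshinsky, El-Yaniv and Seiden (2004) proved that their algorithm WMVP has regret at most $(C(\alpha)+o(1))\sqrt{L^*\ln N}$, where $\alpha>1$ is the ratio between its successive loss thresholds. As $\alpha\to1$, $C(\alpha)$ tends to $\sqrt2$ for the absolute loss and to $3/\sqrt2$ for the 0/1 loss.

We derive both bounds, for the same algorithm and with the same $C(\alpha)$, from one invariant and one telescoping sum. The proof also covers $\alpha=1$, so the limiting constants are attained. With a different tuning, the same steps give the finite sequence bound $\sqrt{2(L^*+1)\ln N}+2\ln N$ for the absolute loss.

**Keywords:** online prediction, expert advice, weighted majority, adaptive learning rate

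## 1. Introduction

In *prediction with expert advice*, a learner guesses a sequence of outcomes one at a time, and before each guess it hears the guesses of $N$ experts. Nothing is assumed about the source of the outcomes or of the advice. The learner is therefore judged by its *regret*, the amount by which its total loss exceeds the total loss $L^*$ of the best expert.

Weighted majority algorithms have regret of order $\sqrt{L^*\ln N}$ for large $L^*$, provided that their learning rate is suited to $L^*$. When $L^*$ is unknown, the rate must change during the game. Algorithm WMVP of Yaroshinsky, El-Yaniv and Seiden (2004) changes it in phases, and their main theorem bounds the resulting regret. Together, the absolute and 0/1 loss versions of that theorem rest on ten lemmas. We know of no other proof of it. Shorter analyses of changing rates have appeared since, but those we know of do not yield its absolute loss constant (Section 2.3).

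Here we give a self-contained proof with two short lemmas. We divide the loss of each trial by the usual weighted majority factor for the current rate, and call the running total the *deflated loss* $M$. A standard invariant shows that $M$ is never much larger than $L^*$. The remaining part of the algorithm's loss then telescopes in $\sqrt M$.

## 2. Problem definition, related work and our results

There are $N\ge2$ experts. In each trial the algorithm sees their predictions $\xi_1,\dots,\xi_N$, predicts $\hat y$, and then sees the outcome $y$. We consider two games.

- **Absolute loss.** Predictions lie in $[0,1]$, outcomes lie in $\{0,1\}$, and the prediction $x$ loses $|x-y|$. Outcomes in $[0,1]$ are treated in Appendix A.¹
- **0/1 loss.** Predictions and outcomes lie in a finite alphabet, and a prediction loses 1 if it is wrong and 0 otherwise. The algorithm may randomize, and the adversary is oblivious.

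In a given trial, $\lambda_j$ denotes the loss of expert $j$ and $a$ the (expected) loss of the algorithm. Their running totals are $L_j$ and $L_{\mathrm{ALG}}$, and $L^*=\min_jL_j$. All $o(1)$ terms may depend on $N$ and on the parameters of the algorithm, but they are uniform over the choices of the adversary.

### 2.1. The prediction routines

Both routines take a probability vector $p$ on the experts and an update factor $0<\beta<1$. We call $\eta=\ln(1/\beta)$ the *rate*. Each routine has an associated coefficient $B$.

- **VPREDICT** (absolute loss; Vovk, 1990; Cesa-Bianchi et al., 1997). Let $B=1/(2\ln\frac2{1+\beta})$ and $r=\sum_jp_j\xi_j$. Predict any $\hat y\in[0,1]$ with
$$1+B\ln\bigl(r+(1-r)\beta\bigr)\le\hat y\le-B\ln(1-r+r\beta).\tag{1}$$
- **WMR** (0/1 loss; Littlestone & Warmuth, 1994). Let $B=1/(1-\beta)$. Predict $\xi_j$ with probability $p_j$.

Condition (1) can always be met. The arguments of the two logarithms sum to $1+\beta$, so their product is at most $(\frac{1+\beta}2)^2=e^{-1/B}$, and the interval is nonempty. Its left end is at most 1 and its right end is at least 0.

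### 2.2. Algorithm WMVP

WMVP receives thresholds $0=T_0<T_1<T_2<\cdots$ and starts with all weights equal to 1. In phase $i$ it applies the appropriate routine to the normalized weights, with
$$\beta_i=\frac1{1+\sqrt{2\ln N/T_i}}.\tag{2}$$
After each trial it multiplies the $j$th weight by $\beta_i^{\lambda_j}$ and tests whether $L^*\ge T_i$. If so, it multiplies the $j$th weight by $(\beta_{i+1}/\beta_i)^{L_j-T_i}$ and moves to phase $i+1$.²

Up to a factor common to all experts, this adjustment is $(\beta_{i+1}/\beta_i)^{L_j}$. Thus every trial is played with
$$p_j=\frac{\beta^{L_j}}{\sum_m\beta^{L_m}},\tag{3}$$
where $\beta$ is the current update factor and the losses are those accumulated before the trial.

The original analysis bounds the total weight from above and below at every phase boundary. It compares consecutive phases through an entropy calculation and sums by parts. The result is split into three terms, whose limits are evaluated separately for each game.

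### 2.3. Other analyses of changing rates

Auer, Cesa-Bianchi and Gentile (2002) obtained the constant $2\sqrt2$ and developed *self-confident* tuning, in which the rate depends on the learner's own loss. Hutter and Poland (2005, Theorem 7) gave a short self-confident analysis of Follow the Perturbed Leader, again with constant $2\sqrt2$. AdaHedge (de Rooij et al., 2014) achieves the constant 2 in both games. This improves on WMVP for the 0/1 loss, but not for the absolute loss.

Our tools come from this literature. Lemma 3.1 is the classical one-trial inequality for the routines of Section 2.1. Lemma 3.2 is a form of a bound of Kalnishkan and Vyugin (2005; see also de Rooij et al., 2014, Lemma 2). We prove it by the concavity argument of Chernov and Zhdanov (2010), which Chernov (2010) presents for bounds in terms of the number of trials. Factoring an increment as a difference of squares is standard in self-confident analyses.

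### 2.4. Our results

Our contribution is to apply that factorization to the deflated loss, a quantity that WMVP never computes. The summation then needs only an *upper bound* on $M$ at the end of each phase. We never compare increments of a potential with increments of $L^*$, and this removes the two-sided estimates and the summation by parts.

Theorems 3.1 and 4.1 below contain Theorems 4.1 and 5.1 of Yaroshinsky et al., respectively, and allow more general thresholds. Theorem 5.1 is a by-product. Table 1 compares the bounds.

*Table 1.* Regret bounds when $L^*$ is unknown, with $S=\sqrt{L^*\ln N}$.

| Algorithm | Reference | Absolute loss | 0/1 loss (expected) |
|---|---|---|---|
| WMVP, geometric thresholds, large $L^*$ | Yaroshinsky et al. (2004); reproved here | $(\sqrt2+\epsilon)S$ | $(3/\sqrt2+\epsilon)S$ |
| AdaHedge | de Rooij et al. (2014) | $2S+\frac{16}3\ln N+2$ | $2S+\frac{16}3\ln N+2$ |
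| WMVP, $T_i=i$ | Corollaries 3.1 and 4.1 | $(\sqrt2+o(1))S$ | $(3/\sqrt2+o(1))S$ |
| Self-confident variant | Theorem 5.1 | $\sqrt{2(L^*+1)\ln N}+2\ln N$ | $2\sqrt{(L^*+1)\ln N}+4\ln N$ |

## 3. The WMVP algorithm—absolute loss setting

Put $c=\eta B$. The *deflated loss* $M$ starts at 0 and increases by $a/c$ in each trial, where $c$ is computed from the rate of that trial.

Since $\frac{1+\beta}2=e^{-\eta/2}\cosh\frac\eta2$, we have $1/c=1-\frac2\eta\ln\cosh\frac\eta2$. Recall that $0\le\ln\cosh x\le x^2/2$, and that $\ln\cosh x\sim x^2/2$ as $x\to0$. Hence, with $\kappa=1/4$,
$$0\le1-\frac1c\le\kappa\eta\quad\text{for all }\eta>0,\qquad c-1\sim\kappa\eta\quad\text{as }\eta\to0.\tag{4}$$

**Lemma 3.1** (*Trial loss*). *In every trial,*
$$\sum_jp_j\beta^{\lambda_j}\le e^{-a/B}=\beta^{a/c}.\tag{5}$$

**Proof:** Let $h=\sum_jp_j\lambda_j$. By convexity, $\beta^\lambda\le1-(1-\beta)\lambda$ on $[0,1]$, so the left side is at most $1-(1-\beta)h$. If $y=0$ then $(h,a)=(r,\hat y)$, and if $y=1$ then $(h,a)=(1-r,1-\hat y)$. In both cases (1) gives $a\le-B\ln(1-(1-\beta)h)$. ∎

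**Lemma 3.2** (*Deflated loss*). *Suppose that an algorithm uses the weights (3), satisfies (5), and never increases its rate. Then, after any trial played at rate $\eta$,*
$$M\le L^*+\frac{\ln N}\eta.$$

**Proof:** Let $v_j=\beta^{L_j-M}$. We show that $\sum_jv_j\le N$ at all times. Initially every $v_j$ is 1. The $v_j$ are proportional to the $p_j$, so a trial multiplies their sum by $\beta^{-a/c}\sum_jp_j\beta^{\lambda_j}\le1$. Lowering the rate from $\eta$ to $\theta\eta$, with $0<\theta\le1$, replaces $v_j$ by $v_j^\theta\le\theta v_j+1-\theta$, which also keeps the sum at most $N$. The term of the best expert now gives $e^{\eta(M-L^*)}\le N$. ∎

We say that the thresholds have *ratio* $\alpha\ge1$ if $T_i/T_{i-1}\to\alpha$ and $T_i-T_{i-1}\ge1$ for all but finitely many $i$. This includes every geometric sequence $T_{i+1}=\alpha T_i$ $(i\ge1)$ with $\alpha>1$.

**Theorem 3.1.** *Let the thresholds have ratio $\alpha\ge1$. Then, in the absolute loss game, as $L^*\to\infty$,*
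$$L_{\mathrm{WMVP}}-L^*\le\left(\frac{2\alpha+\sqrt\alpha+1}{2\sqrt{2\alpha}}+o(1)\right)\sqrt{L^*\ln N}.$$

**Proof:** Let the game stop in phase $k$. Write $\eta_i,c_i$ for the parameters of phase $i$, and $M_i,L_i^*$ for the values of $M,L^*$ after the last trial played in it, with $M_0=L_0^*=0$. That trial either opens the phase or starts with $L^*<T_i$, so $L_i^*\le\max\{T_i,L_{i-1}^*\}+1$. By induction $L_i^*\le T_i+D$, where $D$ is one more than the number of threshold gaps smaller than 1. In particular, $k\to\infty$ as $L^*\to\infty$.

We first bound $M_k$. By (2), $\eta_i\sim\sqrt{2\ln N/T_i}$. Also $T_k\sim\alpha T_{k-1}$ and $T_{k-1}\le L^*$. Lemma 3.2 therefore gives
$$M_k\le L^*+\bigl(\sqrt{\alpha/2}+o(1)\bigr)\sqrt{L^*\ln N}.\tag{6}$$

The loss in phase $i$ is $c_i(M_i-M_{i-1})$, so what remains is
$$L_{\mathrm{WMVP}}-M_k=\sum_{i=1}^kg_i\bigl(\sqrt{M_i}-\sqrt{M_{i-1}}\bigr),\qquad g_i=(c_i-1)\bigl(\sqrt{M_i}+\sqrt{M_{i-1}}\bigr).\tag{7}$$
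By (4) and Lemma 3.2, as $i\to\infty$,
$$c_i-1\sim\kappa\sqrt{2\ln N/T_i},\qquad M_i\le T_i+D+\frac{\ln N}{\eta_i}\sim T_i.\tag{8}$$
Put $\gamma=\kappa\sqrt{2\ln N}\,(1+1/\sqrt\alpha)$ and fix $\delta>0$. By (8), $g_i\le\gamma+\delta$ beyond an index that does not depend on the adversary. The terms of (7) up to that index total at most a constant $K_\delta$, again by (8). The differences in (7) are nonnegative and telescope, so
$$L_{\mathrm{WMVP}}-M_k\le(\gamma+\delta)\sqrt{M_k}+K_\delta.$$
Add (6), which also shows that $\sqrt{M_k}\le(1+o(1))\sqrt{L^*}$. Since $\delta$ is arbitrary,
$$L_{\mathrm{WMVP}}-L^*\le\left(\sqrt{\frac\alpha2}+\sqrt2\,\kappa\Bigl(1+\frac1{\sqrt\alpha}\Bigr)+o(1)\right)\sqrt{L^*\ln N}.\tag{9}$$
For $\kappa=1/4$ this is the stated bound. ∎

**Corollary 3.1.** *For every $\epsilon>0$, geometric thresholds with $\alpha$ close enough to 1 give regret below $(\sqrt2+\epsilon)\sqrt{L^*\ln N}$ for all large $L^*$. The thresholds $T_i=i$ give regret at most $(\sqrt2+o(1))\sqrt{L^*\ln N}$.*

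**Proof:** The constant in Theorem 3.1 is continuous in $\alpha$ and equals $\sqrt2$ at $\alpha=1$. The thresholds $T_i=i$ have ratio 1. ∎

## 4. The WMVP algorithm—0/1 loss setting

The derivation of (9) used the prediction routine only through (4) and (5). It remains to check these for WMR, with $c=\eta B$ and $M$ defined as before.

**Theorem 4.1.** *Let the thresholds have ratio $\alpha\ge1$. Then, in the 0/1 loss game, as $L^*\to\infty$, the expected loss of WMVP satisfies*
$$L_{\mathrm{WMVP}}-L^*\le\left(\frac{\alpha+\sqrt\alpha+1}{\sqrt{2\alpha}}+o(1)\right)\sqrt{L^*\ln N}.$$

**Proof:** Here $1/c=(1-e^{-\eta})/\eta$, so (4) holds with $\kappa=1/2$ by Taylor's theorem. Since $a=\sum_jp_j\lambda_j$,
$$\sum_jp_j\beta^{\lambda_j}=1-(1-\beta)a\le e^{-a/B},$$
which is (5). Now put $\kappa=1/2$ in (9). ∎

*Remark.* The theorem also holds for random sequences, with $L^*$ read as the expected loss of the best expert. Let $C$ be its constant. A bound on $L^*$ bounds $k$ and $M_k$, and hence $L_{\mathrm{WMVP}}$. So for each $\delta>0$ there is a constant $K$ such that the regret is at most $(C+\delta)\sqrt{L^*\ln N}+K$ on every sequence. Take expectations and use $E\sqrt{L^*}\le\sqrt{EL^*}$.

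The next corollary follows in the same way as Corollary 3.1.

**Corollary 4.1.** *Both statements of Corollary 3.1 hold for the expected 0/1 regret, with $3/\sqrt2$ in place of $\sqrt2$.*

When expert losses are integers, the thresholds $T_i=i$ change the rate exactly when $L^*$ increases. Yaroshinsky et al. (2004, Section 6) asked for a direct analysis of this form of WMVP.

## 5. Finite sequence bounds

Tuning the rate by the algorithm's own loss removes the asymptotics altogether. In this section subscripts denote trials. Let $A_t=a_1+\dots+a_t$ and $A_0=0$. The algorithm can compute $A_t$ after trial $t$ in either game. The *self-confident variant* plays trial $t$ with the weights (3), the routine of Section 2.1, and the rate
$$\eta_t=\sqrt{\frac{\ln N}{2\kappa(A_{t-1}+1)}}.$$
The calculation below follows the pattern of Hutter and Poland (2005, Theorem 7).

**Theorem 5.1.** *Let $\kappa=1/4$ for the absolute loss and $\kappa=1/2$ for the 0/1 loss. On every finite sequence, the self-confident variant satisfies*
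$$L_{\mathrm{ALG}}-L^*\le\sqrt{8\kappa(L^*+1)\ln N}+8\kappa\ln N.$$

**Proof:** Put $A=L_{\mathrm{ALG}}$ and $b=\sqrt{2\kappa\ln N}$. Lemma 3.2 gives $M\le L^*+b\sqrt{A+1}$. By (4), and since $A_t\le A_{t-1}+1$,
$$A-M\le\sum_t\kappa\eta_ta_t=b\sum_t\frac{A_t-A_{t-1}}{2\sqrt{A_{t-1}+1}}\le b\sum_t\bigl(\sqrt{A_t}-\sqrt{A_{t-1}}\bigr)=b\sqrt A.$$
Thus the regret $R=A-L^*$ satisfies $R\le2b\sqrt{L^*+1+R}$. If $R>0$, then $R^2\le4b^2(L^*+1)+4b^2R$, and so $R\le2b\sqrt{L^*+1}+4b^2$. ∎

## 6. Concluding remarks

Formula (9) explains the two constants of WMVP. The term $\sqrt{\alpha/2}$ comes from $\ln N/\eta$ at the final rate and is common to both games. The other term is the accumulated cost of the factors $c_i>1$. The games differ only in the slope $\kappa$ of $c$ at $\eta=0$.

Theorem 5.1 concerns a retuned algorithm, so it does not settle the question of Yaroshinsky et al. about finite sequence canonical bounds for WMVP itself. We also make no claim that $\sqrt2$ is optimal. For bounds in terms of the number of trials, a recent algorithm of Cai et al. matches the known-horizon constant as $N\to\infty$ without knowing the horizon (see the account in Calder & Drenska, 2026). It is natural to ask whether the same is possible for bounds in terms of $L^*$.

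## Appendix A: Real outcomes

For outcomes in $[0,1]$, replace VPREDICT by the prediction in the following lemma. It satisfies (5) with the same $B$, so Theorem 3.1, Corollary 3.1 and Theorem 5.1 hold unchanged. The rule is essentially the Vee algorithm of Haussler, Kivinen and Warmuth (1998). We include a proof for completeness.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_N\in[0,1]$, $G(y)=\sum_jp_j\beta^{|\xi_j-y|}$ and $B=1/(2\ln\frac2{1+\beta})$. There is a $\hat y\in[0,1]$ such that $G(y)\le e^{-|\hat y-y|/B}$ for all $y\in[0,1]$.*

**Proof:** Let $y,y'\in[0,1]$ and $d=|y-y'|$. Apply $u+v\le1+uv$, valid for $u,v\in[0,1]$, to $u=\beta^{|\xi_j-y|}$ and $v=\beta^{|\xi_j-y'|}$. Since $uv\le\beta^d$, averaging over $j$ gives $G(y)+G(y')\le1+\beta^d$. By the concavity of $x\mapsto x^d$,
$$G(y)G(y')\le\Bigl(\frac{1+\beta^d}2\Bigr)^2\le\Bigl(\frac{1+\beta}2\Bigr)^{2d}=e^{-d/B}.$$
Hence the nonnegative continuous function $f=-B\ln G$ satisfies $y'-f(y')\le y+f(y)$ for all $y,y'$. Take
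$$\hat y=\max\Bigl\{0,\ \max_{y'\in[0,1]}\bigl(y'-f(y')\bigr)\Bigr\}.$$
Then $\hat y\in[0,1]$, and $y-f(y)\le\hat y\le y+f(y)$ for every $y$, as required. ∎

## Notes

1. Binary outcomes are also what Yaroshinsky et al. use in their Appendix A.1, and (1) is their constraint in the form applied there. VPREDICT needs this restriction. If all experts predict a small $r>0$ and $y=r$, no expert loses anything, while (1) forces $\hat y<r$ because $B(1-\beta)<1$.
2. The original pseudo-code places the adjustment under the test $i>1$. The accompanying text and Lemma 4.1 of that paper apply it after every phase, including the first. We follow the latter, which is the algorithm that their theorems analyze.
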